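# Shortest Confidence Bands for the Cumulative Regression Function under Many Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a constant-width confidence band for a linear combination of cumulative coefficients in time-varying M-regression can be. The band must be asymptotically valid over a regular class with twice differentiable coefficients, bounded covariates and nonstationary data whose β-mixing coefficients decay like $\chi^k$. Its width is measured at a benchmark with independent errors whose law switches about $r$ times along a finite-state Markov path. For fixed breakpoints, and for $r=o(n^{1/4})$, the variance formula of Liu and Zhou cannot be improved. For $n^{1/4}\ll r\ll n/\log n$, the optimal variance falls from the arithmetic to the harmonic mean of the local variances. For $r\gg n/\log n$, reweighting the observations gains nothing, even when almost all regime labels can be recovered. We compute the second transition exactly. Optimal weights ignore all data within $\log n/\{2\log(1/\chi)\}$ steps of the observation being weighted, and no valid procedure does better. A band tuned by a working model attains the bounds and stays valid when that model is wrong.

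*Keywords:* Bahadur representation, breakpoints, cumulative regression function, efficiency bound, M-estimator, nonstationary time series.

## 1 Introduction

Financial and climate records alternate between calm and turbulent periods, and a long record contains many such changes. A flexible model for these data is the time-varying M-regression
$$
y_i=x_i^\top\beta(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}
$$
Here $x_i\in\mathbb R^p$, $\psi$ is the left derivative of a convex loss $\rho$, and $\psi(e_i)$ has mean zero given the covariates. Least squares, quantile, expectile and Huber regression are special cases.

Liu and Zhou (2023) base inference in (1) on the cumulative regression function (CRF) $\Lambda(t)=\int_0^t\beta(s)\,ds$. For piecewise locally stationary data with a bounded number of breakpoints, they show that summed local M-estimators are $\sqrt n$-consistent. The limiting variance is the integral of the local sandwich variance, and their self-convolved bootstrap supplies the critical value. Since the rate is parametric, any improvement must be in the constant. This article asks whether their constant is optimal, and how the answer depends on the number of breakpoints.

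We require coverage over a large class of nonstationary, geometrically mixing models. We then measure the width at a benchmark with independent errors whose law changes about $r$ times. Within a regime, let $v$ be the variance of $\psi(e)$, and let $\kappa$ be the slope of $u\mapsto\mathbb E\psi(e+u)$ at zero. With $\mathbb E$ averaging over regimes, the least half-width is a fixed multiple of $\sqrt{V/n}$, where $V$ is as follows.

| Number of breakpoints | Optimal variance factor $V$ |
|---|---|
| $r\ll n^{1/4}$ | $\mathbb E(v/\kappa^2)$, the formula of Liu and Zhou |
| $n^{1/4}\ll r\ll n/\log n$ | $1/\mathbb E(\kappa^2/v)$ |
| $r\asymp n/\log n$ | the interpolation (2) below |
| $n/\log n\ll r\le n$ | $\mathbb Ev/(\mathbb E\kappa)^2$ |

The first transition occurs when regimes become too short for a smooth coefficient to follow them at scale $n^{-1/2}$. Calm periods then carry information about adjacent turbulent ones.

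The second transition is caused by the mere possibility of dependence. A calm stretch of logarithmic length may be a deterministic feature of the model. It may also be a rare random excursion of a mixing process, and then the errors need not be centred on it. We construct models of the second kind that imitate the benchmark, and we compute exactly how much information they remove.

Root-$n$ inference for integrated parameters was developed by Mies (2023), and Luo and Zhou (2026) carried the self-convolved bootstrap to sieve M-regression. Efficiency bounds that integrate a local variance are known for volatility functionals (Jacod and Rosenbaum, 2013; Renault, Sarisoy and Werker, 2017). The first row of the table is of that type. The harmonic mean is the classical variance of optimally weighted regression with constant coefficients (Carroll, 1982; Robinson, 1987; Newey and Powell, 1990; Xu and Phillips, 2008). The use of smoothness to reduce the variance of a linear functional is studied by Donoho (1994) and Armstrong and Kolesár (2021).

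Closer to the second transition, Carroll and Cline (1988) showed that weights estimated from few replicates can be harmful. Chamberlain (1987) gave the efficiency bound when the admissible instruments are specified. Our bound has his algebraic form, but the conditioning σ-field is derived from the mixing rate. Hounyo (2026) and Yap (2026) give other limits on inference under unknown dependence. We know of no earlier result that locates the two transitions or gives the bound inside the second.

Our results have several restrictions. They concern one linear combination of coefficients and a serially independent benchmark. They leave out the window $r\asymp n^{1/4}$. We measure dependence by β-mixing, whereas Liu and Zhou use physical dependence measures, so the two model classes are not nested.

Section 2 sets up the models. Section 3 states the lower bound, and Section 4 gives a band that attains it. Section 5 collects the assumptions and two auxiliary results. All proofs are in the supplement at the end.

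## 2 Preliminary

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for standard Brownian motion. Fix $\alpha\in(0,1)$, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{[0,1]}|\mathbb B|$. Fix $\mathbf c\in\mathbb R^p\setminus\{0\}$ and put $\Lambda_{\mathbf c}=\mathbf c^\top\Lambda$. As in Liu and Zhou, we assume throughout that $|\psi(a)-\psi(b)|\le M_1+M_2|a-b|$.

### 2.1 Non-stationary time series models

For a finite random sequence, consider the total variation distance between the joint law of the terms with indices $\le i$ and $\ge i+k$ and the product of their two laws. The β-mixing coefficient $\mathfrak b(k)$ is the maximum of this distance over $i$.

Fix $\chi\in(0,1)$ and $M\ge1$. Let $\mathcal P_n$ be the class of models (1) satisfying (A1)–(A4) of Section 5. Its members have $|\beta''|\le M$ and $\mathfrak b(k)\le M\chi^k$. Their number of breakpoints is unrestricted.

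The *benchmark* has a fixed coefficient $\beta^0$ and i.i.d. covariates with $\Omega=\mathbb Ex_ix_i^\top$. The covariates are independent of the errors and of the regime labels $S_i\in\{1,\dots,K\}$. Given the labels, the errors are independent and $e_i$ has density $f_{S_i}$. Put
$$
m_k(u)=\int\psi(e+u)f_k(e)\,de,\qquad \kappa_k=m_k'(0),\qquad v_k=\int\psi^2f_k .
$$

Let $X(\cdot)$ be a stationary continuous-time Markov chain on $\{1,\dots,K\}$, with all jump rates positive and one expected jump per unit time. Define
$$
g_n^*=\frac{\log n}{2\log(1/\chi)} .
$$
We consider three cases.

* **(F) Fixed breakpoints.** $S_i=s(t_i)$ for a fixed step function $s$.
* **(S) Slow switching.** $S_i=X(rt_i)$, with $r\to\infty$ and $r=o(n^{1/4})$.
* **(R) Rapid switching.** $S_i=X(rt_i)$, with $r\le n$, $r/n^{1/4}\to\infty$ and $rg_n^*/n\to\lambda\in[0,\infty]$.

For each path of labels, the benchmark errors are piecewise stationary and serially independent. The chain only describes a typical arrangement of about $r$ breakpoints. We write $\mathbb P^0$ for the joint law of the labels and the data.

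### 2.2 Honest bands for the CRF

A band is a pair of statistics $(\hat\Lambda_{\mathbf c},\hat q_n)$. It is *honest* if
$$
\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \mathbb P\Big(\sup_{0\le t\le1}|\hat\Lambda_{\mathbf c}(t)-\Lambda_{\mathbf c}(t)|\le \hat q_n/\sqrt n\Big)\ge1-\alpha .
$$
A number $q$ is *attainable* if some honest band satisfies $\mathbb P^0(\hat q_n\le q+\varepsilon)\to1$ for every $\varepsilon>0$.

## 3 The Efficiency Bound

Write $\kappa=\kappa_{X(0)}$ and $v=v_{X(0)}$. Let $\mathcal A_\lambda=\sigma\{X(-\lambda),X(\lambda)\}$, with $\mathcal A_\infty$ trivial, and define
$$
V(\lambda)=\left[\mathbb E\,\frac{\{\mathbb E(\kappa\mid\mathcal A_\lambda)\}^2}{\mathbb E(v\mid\mathcal A_\lambda)}\right]^{-1}. \tag{2}
$$
This function is continuous on $[0,\infty]$, with $V(0)=1/\mathbb E(\kappa^2/v)$ and $V(\infty)=\mathbb Ev/(\mathbb E\kappa)^2$. Set
$$
V=\int_0^1\frac{v_{s(t)}}{\kappa_{s(t)}^2}\,dt\ \text{ in (F)},\qquad V=\mathbb E\frac{v}{\kappa^2}\ \text{ in (S)},\qquad V=V(\lambda)\ \text{ in (R)}.
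$$

**Theorem 1.** *Suppose the benchmark satisfies (B1)–(B2) of Section 5, and $M\ge M_0$, where $M_0$ depends only on $\psi$, $\beta^0$, the $f_k$ and the law of $x_1$. In each of the cases (F), (S) and (R), every attainable $q$ satisfies*
$$
q\ \ge\ q^*:=q_\alpha\sqrt{V\,\mathbf c^\top\Omega^{-1}\mathbf c}.
$$

**Remark 1.** In case (F), the matrices of Liu and Zhou are $\Sigma(t)=\kappa_{s(t)}\Omega$ and $\Psi(t)=v_{s(t)}\Omega$. Hence $q^*$ is exactly the $(1-\alpha)$-quantile of the supremum norm of the Gaussian limit in their Theorem 1. No honest band improves on it. In case (R) with $\lambda=0$, their variance formula exceeds the optimum by the factor $\mathbb E(v/\kappa^2)\,\mathbb E(\kappa^2/v)$, which can be arbitrarily large.

**Remark 2.** The models used in the proof are almost independent. They satisfy both $\mathfrak b(k)\le\chi^k$ and $\max_k\mathfrak b(k)=O(n^{-1/2}\log^4n)$. They are exactly independent in cases (F) and (S), and in case (R) with $\lambda=0$.

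**Example.** Take median regression with two equally likely regimes and $f_1(0),f_2(0)=\bar f(1\pm\Delta)$. Code the regimes by $\pm1$. Then $\mathbb EX(0)X(t)=e^{-2|t|}$ and $\mathbb E\{\mathbb E(X(0)\mid\mathcal A_\lambda)\}^2=1-\tanh2\lambda$. In units of $1/(4\bar f^2)$,
$$
V=\frac{1+\Delta^2}{(1-\Delta^2)^2}\ \text{ in (S)},\qquad V(\lambda)=\frac1{1+\Delta^2(1-\tanh2\lambda)} .
$$
If the two error scales differ by a factor of three, then $\Delta=1/2$. As $r$ grows, the optimal variance falls from $20/9$ to $4/5$ and then rises to $1$.

## 4 A Band that Attains the Bound

Let $a_n\to\infty$ with $a_n\le\log n$, and let $H$ be an integer with $1\le H\le\log n$. Put
$$
J=\lceil a_nn^{1/4}\rceil,\qquad N=\frac nJ,\qquad \ell=\lceil\log^2n\rceil,\qquad \bar g=\Big\lceil g_n^*+\frac{3\log\log n}{\log(1/\chi)}\Big\rceil .
$$
For $j\le J$, let $s_j=(j-\frac12)/J$ and $B_j=\{i:|t_i-s_j|\le1/(2J)-\ell/n\}$. For $i\in B_j$, let $z_i=(x_i^\top,J(t_i-s_j)x_i^\top)^\top$.

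Weights $\hat w_i$ are *admissible* if they lie in a fixed compact subset of $(0,\infty)$, and each $\hat w_i$ is a function of $\{(x_l,y_l):\bar g\le|l-i|<\bar g+H\}$.

**Algorithm 1.**

1. For each $j$, minimize $\sum_{i\in B_j}\hat w_i\rho(y_i-z_i^\top b)$ over $b\in\mathbb R^{2p}$. Let $\hat b_j$ be a minimizer, or $0$ if there is none. Let $\hat\beta_j$ be its first $p$ coordinates.
2. Put $\hat\Lambda_{\mathbf c}(j/J)=J^{-1}\sum_{l\le j}\mathbf c^\top\hat\beta_l$ for $0\le j\le J$, and interpolate linearly.
3. Compute
$$
\hat\sigma^2=\frac n{6J^2}\sum_{j=2}^{J-1}\{\mathbf c^\top(\hat\beta_{j+1}-2\hat\beta_j+\hat\beta_{j-1})\}^2,\qquad \hat q_n=q_\alpha\hat\sigma+a_n^{-1}.
$$

Step 3 is a block form of the second-difference device of Liu and Zhou. Omitting the neighbours of an observation is familiar from cross-validation for dependent data (Burman, Chow and Nolan, 1994).

We now choose the weights. For $0<\lambda<\infty$, let
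$$
w_\lambda(k,l)=\frac{\mathbb E\{\kappa\mid X(-\lambda)=k,X(\lambda)=l\}}{\mathbb E\{v\mid X(-\lambda)=k,X(\lambda)=l\}},
$$
and let $w_0(k,l)=\kappa_k/v_k$. When $w_\lambda$ is evaluated at $(X(-\lambda),X(\lambda))$,
$$
\mathbb E(w_\lambda\kappa)=\mathbb E(w_\lambda^2v)=1/V(\lambda). \tag{3}
$$

In case (R) with $\lambda<\infty$, take $H=\min\{\lceil(n/r)^{1/3}\rceil,\lfloor\log n\rfloor\}$ and $\hat w_i=w_\lambda(\hat S_i^-,\hat S_i^+)$. Here $\hat S_i^\pm$ is the label that the classifier of Lemma 1 assigns to the window $\{i\pm l:\bar g\le l<\bar g+H\}$. In all other cases take $\hat w_i=1$. In case (R), also choose $a_n=o(r/n^{1/4})$.

**Theorem 2.** *(i) With any admissible weights, Algorithm 1 gives an honest band.*

*(ii) Under the conditions of Theorem 1 and with the choices above, $\hat q_n\to q^*$ in $\mathbb P^0$-probability. Hence $q^*$ is the least attainable number.*

The tuning in (ii) uses $r$, the jump rates, the $f_k$ and the covariate law as a working model. It uses neither $\beta^0$ nor the locations of the breakpoints. By (i), coverage does not depend on the working model being correct. Rejecting a hypothesis on $\Lambda_{\mathbf c}$ when no function satisfying it lies in the band therefore gives a test of asymptotic level at most $\alpha$, uniformly over $\mathcal P_n$.

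The next result shows that the second transition is due to dependence alone.

**Corollary 1.** *Assume (B1)–(B2) and $M\ge M_0$, and let $S_i=X(rt_i)$ with $n^{1/4}\ll r\ll n$. If honesty is required only over the serially independent members of $\mathcal P_n$, the least attainable number is $q_\alpha\{V(0)\,\mathbf c^\top\Omega^{-1}\mathbf c\}^{1/2}$.*

## 5 Assumptions and Auxiliary Theoretical Results

### 5.1 Model assumptions

The class $\mathcal P_n$ is defined by four conditions.

* **(A1)** $\beta\in C^2[0,1]$, and $|\beta|,|\beta'|,|\beta''|\le M$.
* **(A2)** $|x_i|\le M$ and $\mathbb E\exp\{|\psi(e_i)|/M\}\le M$.
* **(A3)** $\mathbb E\{\psi(e_i)\mid x_1,\dots,x_n\}=0$. There are functions $0\le\bar\kappa_i\le M$ with $\mathbb E\{\bar\kappa_i(x_i)x_ix_i^\top\}\succeq M^{-1}I$ such that, almost surely,
$$
|\mathbb E\{\psi(e_i+u)\mid x_i\}-\bar\kappa_i(x_i)u|\le Mu^2\quad\text{for all }|u|\le1 .
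$$
* **(A4)** The sequence $(x_i,e_i)_{i\le n}$ has $\mathfrak b(k)\le M\chi^k$ for all $k\ge1$.

The benchmark satisfies two conditions.

* **(B1)** $\beta^0\in C^2[0,1]$, $x_1$ is bounded, and $\Omega$ is nonsingular.
* **(B2)** The $f_k$ are distinct Lipschitz densities, under each of which $|\psi|$ has an exponential moment. Moreover $m_k\in C^2(\mathbb R)$, $m_k(0)=0$, $\kappa_k>0$ and $v_k>0$.

Suitably centred normal densities with distinct variances satisfy (B2) for all the losses named in Section 1. For large $M$, the benchmark given any path of labels belongs to $\mathcal P_n$.

### 5.2 Hidden resampling of the regimes

The next proposition is the core of the lower bound. It writes the label path $S$ as a rare random modification of another path $\Theta$. The path $\Theta$ will serve as the deterministic structure of an alternative model.

**Proposition 1.** *Consider case (R) with $\lambda>0$. There are integers $g\sim g_n^*$ with the following property. Let $h=h_n$ be uniformly bounded functions with $\mathbb E\{h(S_{-g},S_0,S_g)\mid S_{-g},S_g\}=0$. For large $n$ there are random sequences $\Theta$, $S$ and $d$ such that:*

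*(a) $S$ has its benchmark law. Given $S$, the variables $d_1,\dots,d_n$ are independent, with means $h(S_{i-g},S_i,S_{i+g})$.*

*(b) $|d_i|\le Cn^{1/2}/\log n$, $\ \mathbb E(|d_i|\mid\Theta)\le C\log^2n$, and $|\mathbb E(d_i\mid\Theta)|\le Cn^{-1/2}\log^6n$.*

*(c) Given $\Theta$, the sequence $(S_i,d_i)_{i\le n}$ has $\mathfrak b(k)\le\min(\chi^k,Cn^{-1/2}\log^4n)$.*

### 5.3 Uniform Bahadur representation

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly over $\mathcal P_n$. Let $b_j=(\beta(s_j)^\top,\beta'(s_j)^\top/J)^\top$, and put
$$
\xi_j=\frac1N\sum_{i\in B_j}\big[\hat w_iz_i\psi(e_i)-\mathbb E\{\hat w_iz_i\psi(e_i)\}\big],\qquad A_j=\frac1N\sum_{i\in B_j}\mathbb E(\hat w_i)\,\mathbb E\{\bar\kappa_i(x_i)z_iz_i^\top\}.
$$

**Proposition 2.** *Assume (A1)–(A4), and let the weights be admissible. For large $n$, $C^{-1}I\preceq A_j\preceq CI$. Moreover, w.o.p.,*
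$$
\max_j|\xi_j|\le C\ell N^{-1/2},\qquad \max_j|\hat b_j-b_j-A_j^{-1}\xi_j|\le CJ^{-2}.
$$

---

# Supplementary Material

## S1 Outline of Proofs

For Theorem 1, we shift $\beta^0$ by order $n^{-1/2}$ and tilt the error densities so that (A3) holds again. In cases (F) and (S), the shift can be made largest in the noisy regimes. In case (R), Proposition 1 lets us move the tilt between regimes instead. After averaging over $\Theta$, we obtain a locally asymptotically normal family, and the local asymptotic minimax theorem applies.

For Theorem 2, the gap $\bar g$ makes each weight nearly uncorrelated with the score it multiplies. The block estimators are then nearly unbiased and nearly independent.

## S2 Proofs

Constants $C$ do not depend on $n$. In the proofs of Theorems 1 and 2(ii), we rescale $\mathbf c$ so that $\mathbf c^\top\Omega^{-1}\mathbf c=1$. We set $r=1$ in case (F).

The chain $X$ is exponentially ergodic. Hence, in cases (S) and (R), if $g\ge0$, $|F|\le1$, and the $c_i$ are deterministic with $|c_i|\le1$, then
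$$
\operatorname{Var}\Big\{\frac1{n'}\sum_{i=i_0+1}^{i_0+n'}c_iF(S_{i-g},S_i,S_{i+g})\Big\}\le\frac{C(g+n/r)}{n'} . \tag{4}
$$

### Proof of Proposition 1

Let $\mu=n^{-1/2}\log^3n$, and let $g$ be the largest integer with
$$
33(g+1)\mu\le\chi^{g+1}. \tag{5}
$$
Then $g\sim g_n^*$. Define the windows $D_i^-=\{i-g+1,\dots,i\}$ and $D_i^+=\{i,\dots,i+g-1\}$.

*Step 1: splitting $h$.* Fix the values of $S_{-g}$ and $S_g$. Let $\pi(s_-,s_0,s_+)$ be the conditional mass function of $(S_{-1},S_0,S_1)$. The transition probabilities of $X$ over time $t$ are at least $C^{-1}\min(t,1)$. Since $\lambda>0$, both $(g-1)r/n$ and $(r/n)\log n$ are bounded away from zero. Therefore $\pi\ge C^{-1}\log^{-2}n$. Put
$$
\bar h(s_+)=\sum_{s_-,s_0}h\pi,\qquad h^+=\frac{\bar h(s_+)}{K^2\pi},\qquad h^-=h-h^+ .
$$
The hypothesis on $h$ gives $\sum_{s_+}\bar h(s_+)=0$. Hence $\sum_{s_0,s_+}h^+\pi=0$ for each $s_-$, and $\sum_{s_-,s_0}h^-\pi=0$ for each $s_+$.

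Write $h_i^\pm(S)$ for $h^\pm$ evaluated at $(S_{i-g},S_{i-1},S_i,S_{i+1},S_{i+g})$. By the Markov property,
$$
\mathbb E\{h_i^\pm(S)\mid S_l,\ l\notin D_i^\pm\}=0,\qquad |h_i^\pm|\le C\log^2n . \tag{6}
$$

*Step 2: the construction.* Let $\Theta=(\Theta_i)_{i\in\mathbb Z}$ have the law of the label chain. Independently, draw i.i.d. marks $L_1,\dots,L_n\in\{0,-,+\}$ with probabilities $1-2\mu,\mu,\mu$, and i.i.d. uniform variables $U_1,\dots,U_n$. Call $i$ *marked* if $L_i\ne0$.

Start from $\Theta^{(0)}=\Theta$ and visit $i=1,\dots,n$ in order. If $i$ is unmarked, put $\Theta^{(i)}=\Theta^{(i-1)}$. Otherwise, obtain $\Theta^{(i)}$ by using $U_i$ to redraw the labels on $D_i^{L_i}$. The redraw follows the conditional law of the chain given the current labels at the two neighbours of that window. Finally, with $h_i^0=0$, put
$$
S=\Theta^{(n)},\qquad d_i=\mu^{-1}h_i^{L_i}(S).
$$

Given the marks, each redraw preserves the law of the chain. So $S$ has that law and is independent of the marks. As $h^-+h^+=h$, this proves (a).

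The first two bounds in (b) follow from (6). Also by (6), the variable $\mu^{-1}h_i^{L_i}(\Theta^{(i)})$ has mean zero given $\Theta$. It differs from $d_i$ only if $i$ and some site in $(i,i+2g]$ are both marked. That event has probability at most $8g\mu^2$. Thus $|\mathbb E(d_i\mid\Theta)|\le Cg\mu\log^2n$, which completes (b).

*Step 3: mixing.* We use a two-copy exchange argument, as in disagreement percolation (van den Berg, 1993). Fix $\Theta$, $i_0$ and $k$. Call $(S_i,d_i)_{i\le i_0}$ the past and $(S_i,d_i)_{i\ge i_0+k}$ the future. Both are functions of $\omega=(L_i,U_i)_{i\le n}$.

Give each marked site $i$ a *footprint*. If $i_0<i<i_0+k$, the footprint is $D_i^{L_i}$ together with its two neighbours. Otherwise it is $[i-g,i+g]$. In both cases it is an interval containing $i$, and it contains at most $g+1$ of the $k$ edges $\{j,j+1\}$ with $i_0\le j<i_0+k$. Call such an edge *free* if it lies in no footprint.

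Suppose $\{j,j+1\}$ is free. Then redraws at sites $\le j$ read and write only positions $\le j$, and the other redraws read and write only positions $>j$. The $d_i$ in the past and future also read only their own side. So the past is determined by $\omega_{\le j}$ and the future by $\omega_{>j}$.

Let $\omega'$ be an independent copy of $\omega$. If some edge is free for both copies, take the first one, $\{j,j+1\}$, and exchange $\omega_{>j}$ with $\omega'_{>j}$. Otherwise do nothing. The exchange does not alter the combined collection of footprints, so it is a measure-preserving involution. When it takes place, the new first copy has the past of $\omega$ and the future of $\omega'$. This couples the joint law of past and future with the product of their laws. Their distance is thus at most the probability that no edge is free for both copies.

That event needs at least $l=\lceil k/(g+1)\rceil$ marks among at most $2(k+2g+1)\le6l(g+1)$ site–copy pairs. Its probability is at most
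$$
\binom{6l(g+1)}{l}(2\mu)^l\le\{33(g+1)\mu\}^l .
$$
By (5), this is at most $\chi^k$. It is also at most $Cn^{-1/2}\log^4n$. ∎

### Proof of Theorem 1

Fix $\varepsilon>0$. Choose $\phi_k\in C_c^\infty(\mathbb R)$ with
$$
\int\phi_kf_k=0,\qquad\int\phi_k\psi f_k=1,\qquad\int\phi_k^2f_k=\frac{1+\varepsilon}{v_k}.
$$
Such functions exist. The first two equations define a closed affine subspace of $L^2(f_k)$ of finite codimension, which contains $\psi/v_k$. Its members in $C_c^\infty$ form a dense affine subset, so their squared norms take every value above $1/v_k$.

Put $\tilde m_k(u)=\int\psi(e+u)\phi_k(e)f_k(e)\,de$. Then $\tilde m_k(0)=1$. The derivative $\tilde m_k'(u)=\int(\phi_kf_k)(z-u)\,d\psi(z)$ is locally Lipschitz, because $\phi_kf_k$ is Lipschitz with compact support.

*Step 1: the ingredients.* In each case we define $(\Theta,S,d)$ and two bounded positive functions $\nu_n$ and $\nu$.

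* In (F) and (S), put $\Theta=S$ and $d=0$. Take the step function equal to $v_{S_i}/\kappa_{S_i}^2$ on $(t_{i-1},t_i]$, extended by constants outside $(0,1]$. Let $\nu_n$ be its convolution with a smooth compactly supported probability kernel of bandwidth $b$, where $n^{-1/4}\ll b\ll1/r$. Let $\nu(t)=v_{s(t)}/\kappa_{s(t)}^2$ in (F), and $\nu\equiv V$ in (S).
* In (R) with $\lambda=0$, put $\Theta=S$, $d=0$ and $\nu_n=\nu\equiv V$.
* In (R) with $\lambda>0$, put $\nu_n=\nu\equiv V$. Apply Proposition 1 to $h(k,j,l)=v_jw_{\lambda_n}(k,l)-\kappa_j$, where $\lambda_n=rg/n\to\lambda$. The definition of $w_{\lambda_n}$ gives the required centring.

In every case $\int_0^1\nu=V$. Put $\tilde\kappa_i=\kappa_{S_i}+\mathbb E(d_i\mid S)$. For $\eta,\tilde\eta\in C^\infty[0,1]$ and $t\in[0,1]$, we have in probability
$$
\int_0^t\eta\nu_n\to\int_0^t\eta\nu,\qquad \frac1n\sum_i\eta(t_i)\tilde\eta(t_i)\,\nu_n(t_i)^2\frac{\tilde\kappa_i^2}{v_{S_i}}\to\int_0^1\eta\tilde\eta\,\nu . \tag{7}
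$$
In (F) and (S), this holds because $\nu_n$ agrees with the step function outside a fraction $O_{\mathbb P}(rb)=o_{\mathbb P}(1)$ of the time axis; in (S) we also use (4). In (R), it follows from (4), since $\mathbb E(\tilde\kappa_i^2/v_{S_i})\to1/V$ by (3) and the continuity of $V(\cdot)$.

*Step 2: the alternative models.* Fix $\eta\in C^\infty[0,1]$, and let
$$
\beta=\beta^0+n^{-1/2}\eta\,\nu_n\,\Omega^{-1}\mathbf c,\qquad u_i=x_i^\top(\beta-\beta^0)(t_i)=O(n^{-1/2}).
$$
Draw the covariates as in the benchmark, independently of $(\Theta,S,d)$. Given all these variables, let the $Y_i=y_i-x_i^\top\beta^0(t_i)$ be independent with densities
$$
f_{S_i}(1+\tau_i\phi_{S_i}),\qquad\tau_i=u_i(\kappa_{S_i}+d_i)+\delta_i,
$$
where
$$
\delta_i=-\frac{\mathbb E\{m_{S_i}(-u_i)+u_i(\kappa_{S_i}+d_i)\tilde m_{S_i}(-u_i)\mid\Theta,x_i\}}{\mathbb E\{\tilde m_{S_i}(-u_i)\mid\Theta,x_i\}} .
$$
The denominator tends to 1. The numerator equals $u_i\mathbb E(d_i\mid\Theta)+O[u_i^2\{1+\mathbb E(|d_i|\mid\Theta)\}]$. By Proposition 1(b), uniformly in $i$ and in all the random variables,
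$$
\delta_i=O(n^{-1}\log^6n),\qquad\tau_i=O(1/\log n).
$$
So for large $n$ the displayed functions are densities, and they lie between $f_{S_i}/2$ and $2f_{S_i}$.

We claim that, given any value of $\Theta$, this model with errors $e_i=Y_i-u_i$ belongs to $\mathcal P_n$ for large $n$.

* (A1) holds because $\beta\to\beta^0$ in $C^2$, uniformly over label paths. In (F) and (S) this uses $n^{-1/2}b^{-2}\to0$.
* (A2) follows from the bound on the densities and the growth condition on $\psi$.
* For (A3), observe that
$$
\mathbb E\{\psi(e_i+u)\mid\Theta,x_1,\dots,x_n\}=\mathbb E\{m_{S_i}(u-u_i)+\tau_i\tilde m_{S_i}(u-u_i)\mid\Theta,x_i\}.
$$
This vanishes at $u=0$ by the choice of $\delta_i$. Its derivative at zero lies within $o(1)$ of $[\min\kappa_k,\max\kappa_k]$. On $[-1,1]$, its derivative has Lipschitz constant at most $\max_k\sup_{[-2,2]}|m_k''|+o(1)$.
* Given $\Theta$, the pair $(x_i,e_i)$ is a function of $(S_i,d_i)$ and of auxiliary variables that are i.i.d. and independent of $(S,d)$. So (A4) follows from Proposition 1(c), or from independence when $\Theta=S$.

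The choices of $\varepsilon$ and $\eta$ enter these bounds only through $o(1)$ terms. Hence one $M_0$ serves for all of them.

*Step 3: the averaged law.* Given $(\Theta,S,d,x)$, deleting the $\delta_i$ changes the law of $Y$ by a squared Hellinger distance of at most $C\sum_i\delta_i^2\to0$. After this deletion, the density is affine in each $d_i$, and the $d_i$ are independent given $S$.

Thus the law of $(S,x,Y)$, averaged over $\Theta$ and $d$, is within $o(1)$ in total variation of the law $\mathbb Q_\eta$ given by
$$
\frac{d\mathbb Q_\eta}{d\mathbb P^0}=\prod_{i=1}^n\{1+n^{-1/2}\eta(t_i)T_i\},\qquad T_i=\nu_n(t_i)\,\tilde\kappa_i\,(x_i^\top\Omega^{-1}\mathbf c)\,\phi_{S_i}(Y_i).
$$
Under $\mathbb P^0$ and given $S$, the $T_i$ are independent, centred and uniformly bounded. Their variances are $(1+\varepsilon)\nu_n(t_i)^2\tilde\kappa_i^2/v_{S_i}$. By (7) and the Lindeberg theorem, the family $(\mathbb Q_\eta)$ is locally asymptotically normal with inner product
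$$
\langle\eta,\tilde\eta\rangle=(1+\varepsilon)\int_0^1\eta\tilde\eta\,\nu .
$$
In particular, each $\mathbb Q_\eta$ is contiguous to $\mathbb P^0$.

*Step 4: conclusion.* Let an honest band attain $q$. By Step 2, its coverage under the averaged law is at least $1-\alpha-o(1)$. By Step 3, $\hat q_n\le q+\varepsilon$ with probability tending to one under that law. Let $\Lambda^0_{\mathbf c}$ be the CRF contrast of $\beta^0$. The first limit in (7) then gives, for every finite $F\subset[0,1]$ and every $\eta$,
$$
\limsup_n\mathbb Q_\eta\Big(\max_{t\in F}\Big|\sqrt n(\hat\Lambda_{\mathbf c}-\Lambda^0_{\mathbf c})(t)-\int_0^t\eta\nu\Big|>q+2\varepsilon\Big)\le\alpha . \tag{8}
$$

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose statistics $R_n(t)$ estimate $\langle\eta,k_t\rangle$, $t\in F$, in a locally asymptotically normal family, where the $k_t$ lie in the completion of the index space. Let $G$ be centred Gaussian with covariances $\langle k_t,k_{t'}\rangle$. Then, for $a>0$,
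$$
\sup_{E\text{ finite}}\liminf_n\max_{\eta\in E}\mathbb Q_\eta\Big(\max_{t\in F}|R_n(t)-\langle\eta,k_t\rangle|>a\Big)\ge\mathbb P\Big(\max_{t\in F}|G(t)|>a\Big).
$$

Here $k_t=1_{[0,t]}/(1+\varepsilon)$, so $G(t)=(1+\varepsilon)^{-1/2}\mathbb B(\int_0^t\nu)$ in law. By (8), $\mathbb P(\max_F|G|>q+2\varepsilon)\le\alpha$. Let $F$ increase to a dense set, and then let $\varepsilon\to0$. We obtain $\mathbb P(\sqrt V\sup_{[0,1]}|\mathbb B|>q)\le\alpha$, that is, $q\ge q^*$. ∎

### Proof of Proposition 2

We have $z_iz_i^\top=(1,\varsigma_i)^\top(1,\varsigma_i)\otimes x_ix_i^\top$ with $\varsigma_i=J(t_i-s_j)$. These points are asymptotically uniform on $[-\frac12,\frac12]$. The bounds on $A_j$ therefore follow from (A2) and (A3).

*Decoupling.* Three applications of (A4) show that the joint law of $\hat w_i$ and $(x_i,e_i)$ is within $3M\chi^{\bar g}$ of the product law. Let $W$ be a function of $(x_i,e_i)$ with $|W|\le C(1+|\psi(e_i)|)$. Truncate $W$ at a large multiple of $\log n$ and use (A2). Since $\chi^{\bar g}\le n^{-1/2}\log^{-3}n$ and $a_n\le\log n$,
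$$
|\mathbb E(\hat w_iW)-\mathbb E\hat w_i\,\mathbb EW|\le C\chi^{\bar g}\log n+Cn^{-1}\le CJ^{-2}. \tag{9}
$$

*Concentration.* Let $F_i$ depend on the data within distance $\ell/4$ of $i$, with $|F_i|\le C\ell$ and $\mathbb E|F_i|^2\le\sigma^2$. Split $B_j$ into residue classes modulo $\ell$. Within a class, the joint law of the $F_i$ is within $nM\chi^{\ell/2}$ of the product law. Bernstein's inequality, with failure probability of order $e^{-\ell}$ for each class, gives w.o.p.
$$
\Big|\frac1N\sum_{i\in B_j}(F_i-\mathbb EF_i)\Big|\le C(\ell\sigma N^{-1/2}+\ell^3N^{-1}). \tag{10}
$$
We may use this for terms containing $\hat w_i$, because $\bar g+H\le\ell/4$ for large $n$. Truncating $\psi(e_i)$ at $\ell$ gives the bound on $\xi_j$.

*Linearization.* Let $\varrho_i=x_i^\top\beta(t_i)-z_i^\top b_j$, which is $O(J^{-2})$ by (A1). Define
$$
G_j(b)=\frac1N\sum_{i\in B_j}\hat w_iz_i\,\psi(e_i+\varrho_i-z_i^\top b),\qquad|b|\le N^{-0.4}.
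$$
By (9) and (A3), $\mathbb EG_j(b)=-A_jb+O(J^{-2}+N^{-0.8})$.

For $|u|\le1$, the increment $\psi(e_i+u)-\psi(e_i)$ is bounded and has the sign of $u$. By (A3), its second moment given $x_i$ is therefore $O(|u|)$. Apply (10) with $\sigma=CN^{-0.2}$, and note that $\ell N^{-0.7}=o(J^{-2})$. For each $b$ we get, w.o.p.,
$$
|G_j(b)-\xi_j+A_jb|\le CJ^{-2}. \tag{11}
$$
A union bound gives (11) for all $j$ and all points $b'$ of a $1/N$-net of polynomial size. If $|b-b'|\le1/N$, monotonicity of $\psi$ gives
$$
|G_j(b)-G_j(b')|\le\frac CN\sum_{i\in B_j}\Big\{\psi\big(e_i+\varrho_i-z_i^\top b'+\tfrac CN\big)-\psi\big(e_i+\varrho_i-z_i^\top b'-\tfrac CN\big)\Big\}.
$$
The summands are bounded and nonnegative, and by (A3) their means are $O(N^{-0.8})$. By (10), the right side is $O(N^{-0.8})$ w.o.p., for all net points. So (11) holds w.o.p. uniformly in $j$ and $|b|\le N^{-0.4}$.

Finally, $-NG_j(b)$ is a subgradient of the convex criterion at $b_j+b$. Consider the sphere $|b-A_j^{-1}\xi_j|=C'J^{-2}$, which w.o.p. lies in the region just treated. If $C'$ is large, (11) shows that $-G_j(b)$ has a positive outward component at every point of the sphere. The criterion is then strictly increasing along each ray beyond the sphere. So minimizers exist, and all of them lie in the enclosed ball. ∎

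### Proof of Theorem 2(i)

Put $\tilde{\mathbf c}=(\mathbf c^\top,0)^\top$, $Z_j=\sqrt nJ^{-1}\tilde{\mathbf c}^\top A_j^{-1}\xi_j$ and $\sigma_n^2=\sum_j\mathbb EZ_j^2$. The $Z_j$ are centred. They satisfy $|Z_j|\le C\ell J^{-1/2}$ w.o.p., and $\mathbb EZ_j^8\le Cn^4$. Hence
$$
\mathbb EZ_j^4\le C\ell^4J^{-2}. \tag{12}
$$
They depend on stretches of data at least $\ell$ apart. Their joint law is thus within $JM\chi^\ell=o(1)$ of the product law, and we may treat them as independent.

The midpoint rule and linear interpolation each cause an error $O(J^{-2})$ in $\Lambda_{\mathbf c}$. So Proposition 2 gives, w.o.p.,
$$
\sqrt n\sup_t|\hat\Lambda_{\mathbf c}(t)-\Lambda_{\mathbf c}(t)|\le\max_j\Big|\sum_{l\le j}Z_l\Big|+Ca_n^{-2}. \tag{13}
$$

Let $\tilde\sigma^2=\frac16\sum_{j=2}^{J-1}(Z_{j+1}-2Z_j+Z_{j-1})^2$. The second differences of $\beta(s_j)$ are $O(J^{-2})$. By Proposition 2 and the triangle inequality, w.o.p.,
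$$
|\hat\sigma-\tilde\sigma|\le C\sqrt nJ^{-5/2}\le CJ^{-1/2}.
$$
Under independence, (12) shows that $\tilde\sigma^2$ has mean $\sigma_n^2+O(\ell^2/J)$ and variance $O(\ell^4/J)$. Therefore, uniformly over $\mathcal P_n$,
$$
|\hat\sigma-\sigma_n|=O_{\mathbb P}(\ell J^{-1/4})=o_{\mathbb P}(a_n^{-1}). \tag{14}
$$

By (13) and (14), it suffices to show along any sequence of models that
$$
\liminf_n\mathbb P\Big\{\max_j\Big|\sum_{l\le j}Z_l\Big|\le q_\alpha\sigma_n+\frac1{2a_n}\Big\}\ge1-\alpha .
$$
On the subsequence where $\sigma_n\le a_n^{-2}$, Kolmogorov's inequality shows that the probability tends to one. On the remaining subsequence,
$$
\sigma_n^{-4}\sum_j\mathbb EZ_j^4\le Ca_n^8\ell^4/J\to0 .
$$
The invariance principle for independent triangular arrays under Lindeberg's condition (Prokhorov, 1956) then shows that $\sigma_n^{-1}\max_j|\sum_{l\le j}Z_l|$ converges in law to $\sup_{[0,1]}|\mathbb B|$. ∎

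**Lemma 1.** *Assume (B1)–(B2) and $|\beta^0|\le M$. There is a rule, not depending on $\beta^0$, that assigns a label to any $H\le\log n$ consecutive observations. If their true labels are all equal, then for large $n$ it errs with conditional probability at most $Ce^{-H/C}$, given $S$.*

*Proof.* Let $P_{k,b}$ be the law of $(x,x^\top b+e)$ with $e\sim f_k$ independent of $x$. The sets $\{P_{k,b}:|b|\le M\}$ are weakly compact. They are also disjoint. Indeed, $P_{k,b}=P_{l,b'}$ implies $m_l\{x^\top(b'-b)\}=0$ almost surely. Since $m_l$ vanishes only at zero and $\Omega$ is nonsingular, $b=b'$. Then $f_k=f_l$, so $k=l$.

Any two laws from different sets are separated by a bounded continuous function, which also separates all nearby pairs. By compactness, finitely many such functions suffice. They form a map $T$ for which the sets $\mathcal C_k=\{\int T\,dP_{k,b}:|b|\le M\}$ are compact and disjoint.

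Choose the label $k$ for which $\mathcal C_k$ is nearest to the window average of $T(x_i,y_i)$. Since $\beta^0$ varies by $O(H/n)$ over the window, the mean of this average is within $o(1)$ of the correct set. Hoeffding's inequality finishes the proof. ∎

### Proof of Theorem 2(ii)

Condition on $S$, so that $A_j$ and $\sigma_n$ are functions of $S$. By (14), it suffices to prove $\sigma_n^2\to V$ in probability. Let $w_i^\circ$ be $\hat w_i$ with the estimated labels replaced by $S_{i\pm\bar g}$. When the weights are constant, $w_i^\circ=1$. We have
$$
Z_j=n^{-1/2}\sum_{i\in B_j}\hat w_iW_i,\qquad W_i=\tilde{\mathbf c}^\top A_j^{-1}z_i\psi(e_i).
$$
Given $S$, the $W_i$ are independent and centred, with bounded fourth moments.

We first replace $\hat w_i$ by $w_i^\circ$. Only case (R) with $\lambda<\infty$ needs an argument. Let $p_i=\mathbb P^0(\hat w_i\ne w_i^\circ\mid S)$. By Lemma 1, and since $H\to\infty$ and $H^2r/n\to0$,
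$$
\mathbb E\sqrt{p_i}\le C(e^{-H/C}+Hr/n)=o(1/H).
$$
Put $R_i=(\hat w_i-w_i^\circ)W_i$. Unless $l=i$ or $\bar g\le|l-i|<\bar g+H$, observation $i$ enters $R_iR_l$ only through $W_i$, so $\mathbb E(R_iR_l\mid S)=0$. For the remaining $2H+1$ values of $l$, the Cauchy–Schwarz inequality gives $|\mathbb E(R_iR_l\mid S)|\le C\sqrt{p_i}$. Hence
$$
\frac1n\sum_j\mathbb E\Big\{\Big(\sum_{i\in B_j}R_i\Big)^2\,\Big|\,S\Big\}\le\frac{CH}n\sum_i\sqrt{p_i}=o_{\mathbb P}(1).
$$
It follows that
$$
\sigma_n^2=\frac1J\sum_j\tilde{\mathbf c}^\top A_j^{-1}\Gamma_jA_j^{-1}\tilde{\mathbf c}+o_{\mathbb P}(1), \tag{15}
$$
where
$$
A_j=\frac1N\sum_{i\in B_j}\mathbb E(\hat w_i\mid S)\,\kappa_{S_i}\,\mathbb Ez_iz_i^\top,\qquad\Gamma_j=\frac1N\sum_{i\in B_j}(w_i^\circ)^2v_{S_i}\,\mathbb Ez_iz_i^\top .
$$
The summands in (15) are uniformly bounded. Also, uniformly in $j$,
$$
\frac1N\sum_{i\in B_j}\mathbb Ez_iz_i^\top\to\tilde\Omega:=\operatorname{diag}(\Omega,\Omega/12).
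$$

In cases (F) and (S), only $O_{\mathbb P}(r)=o_{\mathbb P}(J)$ blocks contain a breakpoint. A block lying in regime $k$ contributes $v_k/\kappa_k^2+o(1)$. So (15) equals $n^{-1}\sum_iv_{S_i}/\kappa_{S_i}^2+o_{\mathbb P}(1)$, which tends to $V$.

In case (R), the choice of $a_n$ gives $(\bar g+n/r)/N\to0$, and we have $r\bar g/n\to\lambda$. Let $w=w_\lambda\{X(-\lambda),X(\lambda)\}$ if $\lambda<\infty$, and $w=1$ otherwise. By (4) and the bound on $p_i$,
$$
A_j\to\mathbb E(w\kappa)\,\tilde\Omega,\qquad\Gamma_j\to\mathbb E(w^2v)\,\tilde\Omega
$$
in $L^1$, uniformly in $j$. Thus $\sigma_n^2\to\mathbb E(w^2v)/\{\mathbb E(w\kappa)\}^2$. This equals $V(\lambda)$, by (3) if $\lambda<\infty$ and by definition if $\lambda=\infty$. ∎

### Proof of Corollary 1

In the proof of Theorem 1, the construction with $\Theta=S$, $d=0$ and $\nu\equiv V(0)$ uses only independent models. It needs only $r\to\infty$, and it gives the lower bound.

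For attainment, run Algorithm 1 with $\bar g=1$, the weight function $w_0$, and $a_n$ and $H$ as in case (R) with $\lambda<\infty$. Under independence the left side of (9) is zero. That was the only place where $\bar g$ had to be large, so the proof of honesty is unchanged. Since $r\bar g/n\to0$, the proof of Theorem 2(ii) gives the limit $V(0)$. ∎
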